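# A Short Proof of the Convergence of Huber Regularization in the Coercive $L^1$-$L^2$-TV Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hilb, Langer and Alkämper used $\Gamma$-convergence to show that the minimizers of a Huber-regularized scalar or vectorial $L^1$-$L^2$-TV functional converge weakly to the unregularized minimizer. We give a short, self-contained proof under the assumptions of their argument: a bounded Lipschitz domain, a coercive quadratic part, and dual variables ranging over the full dual spaces. Its two ingredients are the parallelogram law and a convex combination of translates of a vector field. It also yields strong convergence with an explicit error bound.

## 1 Introduction

We are concerned with the effect of smoothing the two non-differentiable terms of the $L^1$-$L^2$-TV model. Let $\Omega\subseteq\mathbb R^d$ be a bounded domain with Lipschitz boundary, $g\in L^2(\Omega)$, $T:L^2(\Omega)^m\to L^2(\Omega)$ a bounded linear operator and $\alpha_1,\alpha_2,\beta,\lambda\ge0$. The problem is to minimize

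$$
E(\mathbf u):=\alpha_1\|T\mathbf u-g\|_{L^1}+\tfrac{\alpha_2}2\|T\mathbf u-g\|_{L^2}^2+\tfrac\beta2\|S\mathbf u\|_{L^2}^2+\lambda\int_\Omega|D\mathbf u|_F \tag{1}
$$

over a Hilbert space $V$, where $S\in\{I,\nabla\}$, $|\cdot|_F$ is the Frobenius norm and

$$
\int_\Omega|D\mathbf u|_F:=\sup\big\{-\langle\mathbf u,\operatorname{div}\mathbf w\rangle_{L^2}:\ \mathbf w\in C_0^\infty(\Omega)^{d\times m},\ |\mathbf w|_F\le1\big\}. \tag{2}
$$

The combined data term goes back to [7]. To obtain a semi-smooth Newton method for (1), Hilb, Langer and Alkämper [6] add quadratic terms with weights $\gamma=(\gamma_1,\gamma_2)$ to the dual problem, as was done for the $L^2$-TV model in [9]. This replaces $E$ by a Huber-regularized energy $E_\gamma$. Their concluding main result on this model, [6, Theorem 3.4], assumes $\lambda>0$ and a coercive quadratic part. It states that the minimizers of $E_\gamma$ converge weakly in $V$ to the minimizer of $E$ along sequences of positive parameters decreasing to zero.

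The proof in [6] establishes weak lower semi-continuity, explicit Huber representations and their monotone limits, $\Gamma$-convergence and equi-coercivity, and then applies the fundamental theorem of $\Gamma$-convergence. It also needs a density theorem for pointwise constrained vector fields. For this it refers to an argument of Hintermüller and Rautenberg [8], which decomposes $\Omega$ into star-shaped domains.

We replace this whole chain, including the density argument, by two short lemmas. We use neither weak topologies nor the Huber function, and no property of the total variation other than its definition (2). Under the assumptions of the proof in [6], recorded below as (A1) and (A2), the minimizers $\mathbf u_\gamma$ of $E_\gamma$ and $\mathbf u_0$ of $E$ satisfy

$$
\alpha_2\|T(\mathbf u_\gamma-\mathbf u_0)\|_{L^2}^2+\beta\|S(\mathbf u_\gamma-\mathbf u_0)\|_{L^2}^2\le|\Omega|(\alpha_1\gamma_1+\lambda\gamma_2).
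$$

The tools are classical, and our contribution is to reduce the complete theorem to them. Lemma 2.1 follows the usual proof of the projection theorem. Quadratic growth around a given minimizer is shown for the $L^2$-TV model in [3, Lemma 10.2], and for the present model with $V\subseteq H^1(\Omega)^m$ in [2, Lemma 2.2], by subdifferential calculus. Deducing a square-root error bound from strong convexity and a uniform bound on the energy perturbation is a known device. For the discrete Huber-regularized $L^2$-TV model it appears, via strong duality, in [10, proof of Corollary 2.7].

Lemma 3.1 adapts the translation argument for domains with the segment property [1, Chapter 3]. Closely related smoothing operators occur in [5, Chapter 6] and [4, Proposition 2]. For $m=1$, the resulting description of the total variation also follows from [4, Remark 6], which relies on strict approximation of $BV$ functions by functions smooth up to the boundary.

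Section 2 fixes the setting and treats strongly convex minimization. Section 3 introduces the regularized model, proves the density lemma and the convergence theorem, and discusses (A2). Appendix A, which the convergence proof does not use, derives the duality theorem [6, Theorem 3.1] by the same elementary means.

## 2 Preliminaries

### 2.1 Basic Terminology

Pointwise inequalities hold almost everywhere, and the divergence acts column-wise. For open $O\subseteq\mathbb R^d$, the space $H^{\operatorname{div}}(O)^m$ consists of all $\mathbf w\in L^2(O)^{d\times m}$ with $\operatorname{div}\mathbf w\in L^2(O)^m$ and carries the graph norm. The closure of $C_0^\infty(\Omega)^{d\times m}$ in this norm is $H_0^{\operatorname{div}}(\Omega)^m$. Extension by zero is an isometry on test fields, so it maps $H_0^{\operatorname{div}}(\Omega)^m$ into $H^{\operatorname{div}}(\mathbb R^d)^m$.

The indicator $\chi$ of a constraint equals $0$ if the constraint holds and $\infty$ otherwise. If $\alpha_1=0$ or $\lambda=0$, terms having that parameter as a factor or denominator are omitted.

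### 2.2 Problem Formulation

As in [6], one of the following holds:

- **(S.i)** $S=I$, and $V$ is a closed subspace of $L^2(\Omega)^m$ with the $L^2$-norm.
- **(S.ii)** $S=\nabla$, and $V$ is a closed subspace of $H^1(\Omega)^m$ with the $H^1$-norm.

The gradient of $\mathbf u\in V$ is tested against fields $\mathbf w$ from a space $P$ in one of two ways:

- **(P.i)** $V\subseteq H^1(\Omega)^m$, $P=L^2(\Omega)^{d\times m}$ and $\langle\nabla\mathbf u,\mathbf w\rangle:=\langle\nabla\mathbf u,\mathbf w\rangle_{L^2}$.
- **(P.ii)** (S.i) holds, $P=H_0^{\operatorname{div}}(\Omega)^m$ and $\langle\nabla\mathbf u,\mathbf w\rangle:=-\langle\mathbf u,\operatorname{div}\mathbf w\rangle_{L^2}$.

Here (P.i) comprises Settings ($\nabla$.i) and ($\nabla$.ii) of [6], and (P.ii) is Setting ($\nabla$.iii). The pairing is continuous on $V\times P$. For (S.i) combined with (P.i) this is required in [6], and it also follows from the closed graph theorem. In all cases the pairing equals $-\langle\mathbf u,\operatorname{div}\mathbf w\rangle_{L^2}$ when $\mathbf w\in C_0^\infty(\Omega)^{d\times m}$.

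### 2.3 The Bilinear Form $a_B$

Set $a_B(\mathbf u,\mathbf v):=\alpha_2\langle T\mathbf u,T\mathbf v\rangle_{L^2}+\beta\langle S\mathbf u,S\mathbf v\rangle_{L^2}$ and $\|\mathbf u\|_B^2:=a_B(\mathbf u,\mathbf u)$. The quadratic part of (1) is

$$
Q(\mathbf u):=\tfrac{\alpha_2}2\|T\mathbf u-g\|_{L^2}^2+\tfrac\beta2\|S\mathbf u\|_{L^2}^2=\tfrac12\|\mathbf u\|_B^2-\alpha_2\langle T\mathbf u,g\rangle_{L^2}+\tfrac{\alpha_2}2\|g\|_{L^2}^2. \tag{3}
$$

We keep the standing assumption of [6].

**(A1)** There is $c_B>0$ such that $\|\mathbf u\|_B^2\ge c_B\|\mathbf u\|_V^2$ for all $\mathbf u\in V$.

**Lemma 2.1** *Assume* (A1). *Let $J:V\to[0,\infty]$ be finite at some point, and let $J-\frac12\|\cdot\|_B^2$ be a pointwise supremum of continuous affine functionals. Then $J$ has a unique minimizer $\mathbf u$, and*

$$
\tfrac14\|\mathbf v-\mathbf u\|_B^2\le J(\mathbf v)-J(\mathbf u)\qquad\text{for all }\mathbf v\in V.
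$$

*Proof* A supremum of continuous affine functionals is convex and lower semi-continuous. Convexity and the parallelogram law give, for all $\mathbf v,\mathbf w\in V$,

$$
J(\mathbf v)+J(\mathbf w)\ge2J\big(\tfrac{\mathbf v+\mathbf w}2\big)+\tfrac14\|\mathbf v-\mathbf w\|_B^2\ge2\inf J+\tfrac14\|\mathbf v-\mathbf w\|_B^2 .
$$

By (A1), a minimizing sequence is therefore Cauchy in $V$. Its limit $\mathbf u$ is a minimizer by lower semi-continuity. Taking $\mathbf w=\mathbf u$ gives the inequality, and with it uniqueness. $\square$

## 3 Regularized Model

### 3.1 The Regularized Energy

Let $W_1^*\subseteq L^2(\Omega)$ and $W_2^*\subseteq P$ be closed subspaces and $\gamma_1,\gamma_2\ge0$. The regularized energy [6, (12)] is $E_\gamma(\mathbf u):=Q(\mathbf u)+F_1^*(T\mathbf u)+F_2^*(\nabla\mathbf u)$, where $F_1^*,F_2^*$ are the convex conjugates of

$$
F_1(p_1):=\langle g,p_1\rangle_{L^2}+\chi_{|p_1|\le\alpha_1}+\tfrac{\gamma_1}{2\alpha_1}\|p_1\|_{L^2}^2,\qquad
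F_2(\mathbf p_2):=\chi_{|\mathbf p_2|_F\le\lambda}+\tfrac{\gamma_2}{2\lambda}\|\mathbf p_2\|_{L^2}^2
$$

on $W_1^*$ and $W_2^*$. Writing out the definition of the conjugates gives

$$
E_\gamma(\mathbf u)=Q(\mathbf u)+\sup_{\mathbf p\in K}\big\{\langle T\mathbf u-g,p_1\rangle_{L^2}+\langle\nabla\mathbf u,\mathbf p_2\rangle-q_\gamma(\mathbf p)\big\}, \tag{4}
$$

where

$$
K:=\{(p_1,\mathbf p_2)\in W_1^*\times W_2^*:\ |p_1|\le\alpha_1,\ |\mathbf p_2|_F\le\lambda\},\qquad
q_\gamma(\mathbf p):=\tfrac{\gamma_1}{2\alpha_1}\|p_1\|_{L^2}^2+\tfrac{\gamma_2}{2\lambda}\|\mathbf p_2\|_{L^2}^2 .
$$

On $K$ we have $0\le q_\gamma\le\delta_\gamma:=\frac{|\Omega|}2(\alpha_1\gamma_1+\lambda\gamma_2)$. With $E_0$ denoting (4) for $\gamma=(0,0)$, it follows that

$$
E_\gamma\le E_0\le E_\gamma+\delta_\gamma\qquad\text{on }V. \tag{5}
$$

The convergence argument in [6] takes these suprema over the full spaces; see the proofs of Lemma 3.1, Proposition 3.1 and Corollary 3.1 there. We make this explicit.

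**(A2)** $W_1^*=L^2(\Omega)$ and $W_2^*=P$.

This places no restriction on $V$. It serves only to identify $E_0$ with $E$, and Remark 3.1 shows that it cannot be dropped for that purpose.

### 3.2 Dual Characterization of the Total Variation

We approximate a constrained field by pointwise convex combinations of its translates. These satisfy the constraint automatically.

**Lemma 3.1** *Every $\mathbf w\in P$ with $|\mathbf w|_F\le\lambda$ is a limit in $P$ of fields in $C_0^\infty(\Omega)^{d\times m}$ satisfying the same bound.*

*Proof* Extend $\mathbf w$ by zero. It then belongs to $X:=L^2(\mathbb R^d)^{d\times m}$ in case (P.i), and to $X:=H^{\operatorname{div}}(\mathbb R^d)^m$ in case (P.ii).

Each point of $\overline\Omega$ has an open neighbourhood $U$ and a vector $\mathbf y$ such that

$$
(\overline\Omega\cap U)+t\mathbf y\subseteq\Omega\qquad\text{for }0<t<1 .
$$

At an interior point take $U=\Omega$ and $\mathbf y=0$. Near a boundary point $\Omega$ is the region above a graph, and we take a small ball $U$ and a short upward vector $\mathbf y$. Cover $\overline\Omega$ by finitely many such sets $U_i$, with vectors $\mathbf y_i$. Choose $0\le\zeta_i\in C_0^\infty(U_i)$ with $\sum_i\zeta_i=1$ on $\overline\Omega$, and put

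$$
\mathbf w_t(\mathbf x):=\sum_i\zeta_i(\mathbf x)\,\mathbf w(\mathbf x-t\mathbf y_i).
$$

For small $t>0$ we have $\operatorname{supp}\zeta_i-t\mathbf y_i\subseteq U_i$ for all $i$. The $i$-th summand then vanishes outside the compact set

$$
\operatorname{supp}\zeta_i\cap(\overline\Omega+t\mathbf y_i)\subseteq(\overline\Omega\cap U_i)+t\mathbf y_i\subseteq\Omega .
$$

Thus $\mathbf w_t$ has compact support in $\Omega$, and there $|\mathbf w_t|_F\le\lambda\sum_i\zeta_i=\lambda$.

Translation is continuous in $L^2$ and commutes with the divergence, so $\mathbf w(\cdot-t\mathbf y_i)\to\mathbf w$ in $X$ as $t\to0$. Multiplication by $\zeta_i$ is bounded on $X$ by the product rule. Hence $\mathbf w_t\to\sum_i\zeta_i\mathbf w=\mathbf w$ in $X$.

Finally, fix a small $t$ and convolve $\mathbf w_t$ with a standard non-negative mollifier of small radius. The result lies in $C_0^\infty(\Omega)^{d\times m}$, obeys the same bound, and tends to $\mathbf w_t$ in $X$ as the radius tends to zero. $\square$

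**Corollary 3.1** *Under* (A2) *we have $E_0=E$ on $V$.*

*Proof* For $\gamma=0$, the supremum over $p_1$ in (4) is attained at $\alpha_1\operatorname{sgn}(T\mathbf u-g)$ and equals $\alpha_1\|T\mathbf u-g\|_{L^1}$. By Lemma 3.1 and continuity of the pairing, the supremum over $\mathbf p_2$ may be restricted to $C_0^\infty(\Omega)^{d\times m}$. By (2) it then equals $\lambda\int_\Omega|D\mathbf u|_F$. $\square$

### 3.3 Convergence

**Theorem 3.1** *Assume* (A1).

(i) *For all $\gamma_1,\gamma_2\ge0$ the functional $E_\gamma$ has a unique minimizer $\mathbf u_\gamma\in V$, and*

$$
c_B\|\mathbf u_\gamma-\mathbf u_0\|_V^2\le\|\mathbf u_\gamma-\mathbf u_0\|_B^2\le|\Omega|(\alpha_1\gamma_1+\lambda\gamma_2). \tag{6}
$$

(ii) *If* (A2) *also holds, then $\mathbf u_0$ is the unique minimizer of* (1). *Hence $\mathbf u_\gamma$ converges strongly in $V$ to that minimizer as $\gamma\to0$.*

*Proof* Choosing $\mathbf p=0$ in (4) shows $E_\gamma\ge0$. Also $E_\gamma(0)\le Q(0)+\alpha_1\|g\|_{L^1}<\infty$. By (3) and (4), $E_\gamma-\frac12\|\cdot\|_B^2$ is a supremum of continuous affine functionals. Lemma 2.1 therefore gives existence and uniqueness.

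By (5), both $E_0$ and $E_\gamma$ are finite at $\mathbf u_0$ and at $\mathbf u_\gamma$. We add the inequalities of Lemma 2.1 for these two functionals and use (5) again:

$$
\begin{aligned}
\tfrac12\|\mathbf u_\gamma-\mathbf u_0\|_B^2&\le\big(E_0(\mathbf u_\gamma)-E_0(\mathbf u_0)\big)+\big(E_\gamma(\mathbf u_0)-E_\gamma(\mathbf u_\gamma)\big)\\
&=(E_0-E_\gamma)(\mathbf u_\gamma)-(E_0-E_\gamma)(\mathbf u_0)\le\delta_\gamma .
\end{aligned}
$$

Together with (A1) this is (6). Part (ii) follows from Corollary 3.1. $\square$

Since strong convergence implies weak convergence, Theorem 3.1 contains [6, Theorem 3.4]. The parameters need not decrease monotonically, and $\Omega$ need not be simply connected.

**Remark 3.1** Without (A2) the regularized minimizers still converge by (i), but their limit need not minimize (1). Take $\Omega=(0,1)$, $m=1$, $T=S=I$, $\alpha_1=\alpha_2=\lambda=1$ and $\beta=0$. Let $V=W_1^*$ be the constant functions, $W_2^*=P=L^2(\Omega)$, and let $g=3$ on $(0,\frac13)$ and $g=0$ elsewhere. For a constant $c$,

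$$
E_\gamma(c)=\tfrac12(c-1)^2+1+\max_{|r|\le1}\big\{r(c-1)-\tfrac{\gamma_1}2r^2\big\},\qquad
E(c)=\tfrac12(c-1)^2+1+\tfrac23|c|+\tfrac13|c-3| .
$$

Thus $u_\gamma=1$ for every $\gamma$, whereas $E$ is minimized at $\frac23$. So [6, Theorem 3.4] cannot be read as covering arbitrary dual subspaces. For those, Theorem 3.1(i) identifies the correct limit.

## A Duality for the Regularized Model

Assume (A1); assumption (A2) is not needed here. Let $B:=\alpha_2T^*T+\beta S^*S:V\to V^*$ be the isomorphism associated with $a_B$. For $\mathbf p\in K$ let $\Lambda^*\mathbf p\in V^*$ be the functional $\mathbf v\mapsto\langle T\mathbf v,p_1\rangle_{L^2}+\langle\nabla\mathbf v,\mathbf p_2\rangle$, and put $R(\mathbf p):=B^{-1}(\alpha_2T^*g-\Lambda^*\mathbf p)$. The predual problem [6, (11)] is to minimize over $K$ the functional

$$
D(\mathbf p):=\tfrac12\|R(\mathbf p)\|_B^2-\tfrac{\alpha_2}2\|g\|_{L^2}^2+\langle g,p_1\rangle_{L^2}+q_\gamma(\mathbf p).
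$$

**Proposition A.1** ([6, Theorem 3.1]) *Under* (A1) *we have $\min_VE_\gamma=-\inf_KD$. Moreover, $\mathbf u\in V$ and $\mathbf p\in K$ minimize $E_\gamma$ and $D$ respectively if and only if*

$$
0=\Lambda^*\mathbf p-\alpha_2T^*g+B\mathbf u,\qquad T\mathbf u\in\partial F_1(p_1),\qquad\nabla\mathbf u\in\partial F_2(\mathbf p_2). \tag{7}
$$

*Proof* Completing the square in (4) gives $E_\gamma(\mathbf u)=\sup_{\mathbf p\in K}L(\mathbf u,\mathbf p)$ with

$$
L(\mathbf u,\mathbf p):=Q(\mathbf u)+\langle\Lambda^*\mathbf p,\mathbf u\rangle_{V^*,V}-F_1(p_1)-F_2(\mathbf p_2)=\tfrac12\|\mathbf u-R(\mathbf p)\|_B^2-D(\mathbf p).
$$

The number $D_*:=\inf_KD$ is finite because $|p_1|\le\alpha_1$, and the last display shows $E_\gamma\ge-D_*$. Since $R$ is affine and $q_\gamma$ is convex, for $\mathbf p,\mathbf p'\in K$ and $0<t<1$ we have

$$
D_*\le D\big(t\mathbf p+(1-t)\mathbf p'\big)\le tD(\mathbf p)+(1-t)D(\mathbf p')-\tfrac{t(1-t)}2\|R(\mathbf p)-R(\mathbf p')\|_B^2 .
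$$

Let $(\mathbf p^n)$ be a minimizing sequence for $D$. The case $t=\frac12$ shows that $(R(\mathbf p^n))$ is Cauchy in $V$, with some limit $\hat{\mathbf u}$. Now take $\mathbf p'=\mathbf p^n$ and let $n\to\infty$, which yields $\frac{1-t}2\|R(\mathbf p)-\hat{\mathbf u}\|_B^2\le D(\mathbf p)-D_*$. Letting $t\to0$ gives $L(\hat{\mathbf u},\mathbf p)\le-D_*$ for all $\mathbf p\in K$. Hence $E_\gamma(\hat{\mathbf u})=-D_*$.

Consequently $(\mathbf u,\mathbf p)$ is a pair of minimizers exactly when

$$
E_\gamma(\mathbf u)+D(\mathbf p)=\tfrac12\|\mathbf u-R(\mathbf p)\|_B^2+\big(E_\gamma(\mathbf u)-L(\mathbf u,\mathbf p)\big)
$$

vanishes. Both summands are non-negative. The first vanishes exactly when the equation in (7) holds. The second vanishes exactly when $\mathbf p$ maximizes $L(\mathbf u,\cdot)$ over $K$, which by the definition of the subdifferential is the pair of inclusions in (7). $\square$
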